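# Sampling Noise Makes Dynamical Low-Rank Approximation Quasi-Optimal for a Class of Additive-Noise SDEs, up to Rank and Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several mean-field formulations of the Dynamical Low-Rank Approximation (DLRA) of stochastic differential equations (SDEs) coexist, and it is open which one is preferable. We compare them with the best rank-$k$ approximation of the true solution. We treat SDEs with additive noise whose drift is a linear map plus a bounded Lipschitz nonlinearity acting through the diffusion matrix. None of the mean-field formulations is quasi-optimal on this class. The situation is different for the continuous-time Stratonovich system of $M\ge 2k+2$ particles, which Kazashi, Nobile and Zoccolan introduced as an intermediate step. We prove that, from any rank-$k$ initial datum, its mean-square error is bounded by the sum of the best rank-$k$ error and the initial error, times a factor polynomial in $k$, in $\log M$ and in the logarithm of the initial conditioning. The remaining constant depends on norms of the data, but not on the dimension. No spectral gap, tangency assumption, additional rank or artificial perturbation is needed. The same bound holds for the particle version of the Gramian formulation, and it fails for the Itô projection.

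## Introduction

The *Dynamical Low-Rank Approximation* (DLRA) replaces a large evolution problem by equations for the factors of a rank-$k$ surrogate $X=U^\top Y$. It goes back to Koch and Lubich [13] for matrix ODEs and to Sapsis and Lermusiaux [18] for random fields. Since the factors are computed without access to the true solution, one would like to know how the result compares with the Karhunen–Loève truncation of that solution, which is its best rank-$k$ approximation.

For SDEs, even the choice of the equations is unsettled. In the Itô formulation of Kazashi, Nobile and Zoccolan [7], only the drift moves the basis $U$. In the formulation of Cao and Lu [2], rederived in [8] by minimizing a distance between Gramians, the diffusion moves it as well. A third construction in [8] projects an ensemble of $M$ particles onto the rank-$k$ matrices in the Stratonovich sense, and then formally lets $M\to\infty$. That paper closes by asking which formulation should be preferred.

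The known error estimates do not decide this question. Classical comparisons with the best approximation [13, 15] deteriorate with the inverse of the smallest retained singular value. The robust estimates of [11], and their SDE counterparts in [9], assume instead that the coefficients are nearly tangent to the low-rank manifold. The Monte Carlo error is studied in [10], and robust bounds up to a low-rank error term are obtained for other integrators in [17]. To our knowledge, no estimate bounds the modelling error of a fixed-rank DLRA for SDEs by the best approximation error without a gap or tangency condition.

We prove such an estimate for SDEs of the form $\mathrm dX=(AX+Bg(X))\,\mathrm dt+B\,\mathrm dW$, with $g$ bounded and Lipschitz. The matrices may depend on time and $B$ may be degenerate. The results are the following:

1. the Stratonovich and Gramian *particle systems* are quasi-optimal at the same rank, up to a factor polynomial in $k$ and polylogarithmic in $M$ and in the initial conditioning (Theorem 2.1);
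2. this property fails for the mean-field formulations and for the Itô particle system, and the dependence on $M$ cannot be removed (Proposition 2.4).

Thus, on this class, the limit $M\to\infty$ destroys the guarantee. A basis that misses an important noise direction can be an equilibrium of the mean-field equations. The diffusion-dependent drift makes this equilibrium unstable, and the sampling noise, of size $M^{-1/2}$, triggers the instability after a delay logarithmic in $M$.

The closest results concern streaming principal component analysis. Plain incremental truncation can be arbitrarily inaccurate, whereas shrinkage with additional rank gives relative error bounds [4]. Our counterexample is an SDE version of that failure. Price and Xun [16] analyze Oja's rank-one linear iteration from a random start under a spectral ratio condition. Lemma 3.2 below follows their principle that growth of the iterate implies accuracy.

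The main difficulty is the escape from a wrong basis. Logarithmic escape times are classical near hyperbolic equilibria [12, 1], and thinness of the trapping region is used near strict saddles in [6]. Here the unstable directions vary arbitrarily in time, the noise is degenerate, the singular values live on unrelated scales, and the dimension must not enter the estimate. We combine a feedback coupling in the spirit of [5] with a volume argument of the kind used for invariance entropy [3].

Section 1 recalls the particle system and Section 2 states the results. Section 3 contains a priori estimates, Section 4 the escape argument, and Section 5 the conclusion of the proofs.

## 1 The DLRA particle system of [8]

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_3$ for the norm of $L^3(\Omega)$. The pseudoinverse of $X$ is $X^+$, and $P^\perp=I-P$ for a projector $P$. Consider
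$$\mathrm dX^{\rm true}_t=\big(A_tX^{\rm true}_t+B_t\,g(t,X^{\rm true}_t)\big)\mathrm dt+B_t\,\mathrm dW_t,\qquad t\in[0,T].\tag{1}$$

**Standing assumption.** The matrices $A_t\in\mathbb R^{d\times d}$ and $B_t\in\mathbb R^{d\times m}$ are deterministic, measurable and bounded. The map $g:[0,T]\times\mathbb R^d\to\mathbb R^m$ is measurable, with $|g|\le g_\infty$ and $|g(t,x)-g(t,x')|\le\ell|x-x'|$.

This covers time-dependent Ornstein–Uhlenbeck equations. It also covers the preconditioned Langevin dynamics $\mathrm dX=-(X+Q\nabla\Psi(X))\mathrm dt+(2Q)^{1/2}\mathrm dW$ when $\nabla\Psi$ is bounded and Lipschitz.

From now on, $X^{\rm true}\in\mathbb R^{d\times M}$ collects $M$ solutions of (1) driven by independent Brownian motions. Thus $W$ is an $m\times M$ Brownian matrix and $g$ acts on each column. We put $|X|_M=M^{-1/2}|X|$.

For $X$ of rank $k$, let $P$ and $R$ be the orthogonal projectors onto its range and corange. The tangent projector of the manifold of rank-$k$ matrices is $\mathcal P_X[\Xi]=\Xi-P^\perp\Xi R^\perp$. The Stratonovich system of [8, Section 3.3] is
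$$\mathrm dX=\mathcal P_X[AX+Bg(t,X)]\,\mathrm dt+\mathcal P_X[B\circ\mathrm dW].\tag{2}$$
We embed it in the family of Itô equations
$$\mathrm dX=\mathcal P_X\big[(AX+Bg(t,X))\,\mathrm dt+B\,\mathrm dW\big]+\theta(M-k)P^\perp BB^\top(X^+)^\top\mathrm dt,\qquad\theta\in[0,1].\tag{3}$$

**Lemma 1.1.** *Equation (2) is equation (3) with $\theta=1/2$.*

*Proof.* Along a tangent vector $\Xi$, the projectors have derivatives
$$\dot P=P^\perp\Xi X^++(P^\perp\Xi X^+)^\top,\qquad \dot R=X^+\Xi R^\perp+(X^+\Xi R^\perp)^\top.$$
The Itô correction is $\frac12(\dot PB\,\mathrm dW R^\perp+P^\perp B\,\mathrm dW\dot R)$, with $\Xi=\mathcal P_X[B\,\mathrm dW]$. For matrices $K$ of suitable sizes,
$$\mathrm dW K\,\mathrm dW=K^\top\mathrm dt,\qquad \mathrm dWK\,\mathrm dW^\top=\operatorname{Tr}(K)I\,\mathrm dt,\qquad \mathrm dW^\top K\,\mathrm dW=\operatorname{Tr}(K)I\,\mathrm dt.\tag{4}$$
Three of the four resulting terms contain the factor $(X^+)^\top R^\perp=0$. The fourth is
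$$\tfrac12P^\perp B\,\mathrm dWR^\perp\mathrm dW^\top B^\top(X^+)^\top=\tfrac12(M-k)P^\perp BB^\top(X^+)^\top\mathrm dt.\qquad\square$$

**Remark 1.2 (The three formulations).** Write $X=U^\top Y$, where $U$ has orthonormal rows, and let $a$ be the drift of (1). The formal limit $M\to\infty$ of (3) is
$$\mathbb E[YY^\top]\dot U=\big(\mathbb E[Ya^\top]+\theta UBB^\top\big)P^\perp,\qquad \mathrm dY=Ua\,\mathrm dt+UB\,\mathrm dW.\tag{5}$$
The value $\theta=0$ gives the Itô formulation [7], and $\theta=1$ gives the Gramian formulation [2, 8]. For $\theta=1/2$, (5) differs from the informal limit displayed in [8, Section 3.6]. Formally, (3) with $\theta=1$ is also the small-step limit of [10, Algorithm 3] without regularization. None of these limits is used in our proofs.

## 2 Main results

Let $X^{\rm true}_0,X_0\in\mathbb R^{d\times M}$ be deterministic, with $\operatorname{rank}X_0=k\ge1$. Define
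$$\delta_k^2=\min_{\Pi}\mathbb E|\Pi^\perp X_T^{\rm true}|_M^2,\qquad \delta^2=\delta_k^2+|X^{\rm true}_0-X_0|_M^2,$$
where $\Pi$ ranges over the orthogonal projectors of rank $k$ in $\mathbb R^d$. Thus $\delta_k^2$ is the Karhunen–Loève error at time $T$: the sum of all eigenvalues of $M^{-1}\mathbb E[X_T^{\rm true}(X_T^{\rm true})^\top]$ except the $k$ largest. Let $\lambda_0$ be the $k$-th largest eigenvalue of $M^{-1}X_0X_0^\top$, and set
$$\mathcal E=|X_0|_M^2+\int_0^T|B_t|^2\mathrm dt,\qquad \mathcal K=\int_0^T\|A_t\|\,\mathrm dt+T(g_\infty^2+\ell^2\mathcal E).$$

**Theorem 2.1 (Quasi-optimality).** *Under the standing assumption, let $\theta\in[1/2,1]$ and $M\ge2k+2$. Then (3) has a unique strong solution of rank $k$ on $[0,T]$, and*
$$\mathbb E\sup_{t\le T}|X_t^{\rm true}-X_t|_M^2\le C\,k^{11}(\log M)^4\Big(1+\log\frac{\mathcal E}{\lambda_0}\Big)^3\delta^2,\tag{6}$$
*where $C$ depends only on an upper bound for $\mathcal K$. If $X_0$ is a truncated singular value decomposition of $X_0^{\rm true}$, then $\delta$ can be replaced by $\delta_k$.*

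**Remark 2.2 (Initial data).** The initial basis may be orthogonal to all the directions that matter later. Small or missing initial singular values can be raised to a tolerance $\sigma$, with arbitrary orthonormal singular vectors where necessary. This adds at most $k\sigma^2$ to $\delta^2$ and gives $\lambda_0\ge\sigma^2$. For i.i.d. initial particles, the theorem applies conditionally on them. The expectation of the conditional $\delta_k^2$ is then at most the Karhunen–Loève error of the SDE.

**Remark 2.3 (Decay in the rank).** Suppose that $\delta\le e^{-ck^\alpha}$ for some $c,\alpha>0$, that $\mathcal K$ stays bounded, and that $\log M$ and $\log(\mathcal E/\lambda_0)$ grow polynomially in $k$. Then (6) gives the root-mean-square error $e^{-(c-o(1))k^\alpha}$, uniformly in $d$.

For the negative results, take $d=2$, $m=k=1$, $T=1$, and
$$\mathrm dX^{\rm true}=e_2\,\mathrm dW,\qquad X_0^{\rm true}=X_0=\sigma e_1\eta,\qquad 0<\sigma\le1.\tag{7}$$
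Here $\eta$ is a symmetric random sign for the mean-field equations, and any row of $M$ signs for the particle systems. In this example $\delta=\sigma$, $\lambda_0=\sigma^2$, $\mathcal E\le2$ and $\mathcal K=0$.

**Proposition 2.4.** *For problem (7), the mean-square error at time $1$ satisfies the following.*

1. *For every $\sigma$, it equals $1$ for (5) with any $\theta$, and for the system of [8, Section 3.6].*
2. *For (3) with $\theta=0$ and $\sigma^2=M^{-1/4}$, it is at least $\frac12M^{1/4}\delta^2$ for large $M$.*
3. *For (3) with $\theta\in[1/2,1]$ and $\sigma^2=8/\log M$, it is at least $\frac1{16}(\log M)\delta^2$ for large $M$.*

In particular, the power of $\log M$ in (6) cannot be lowered below one.

**Remark 2.5 (Structure of the drift).** Some condition on the drift is necessary. Replace the noise in (7) by the drift $e_2\,\mathrm dt$, and take $\sum_i\eta_i=0$. The projected drift then vanishes, and the error equals $1$ for every $\sigma$.

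## 3 A priori estimates

Throughout, $C$ denotes constants depending only on an upper bound for $\mathcal K$. We put
$$\varepsilon=M^{-1/2},\qquad\kappa=\frac{M-k}{2M},\qquad\mu=(2\theta-1)\kappa,\qquad L=k\Big(1+\log\frac{\mathcal E}{\lambda_0}\Big).$$
For $M\ge 2k+2$ and $\theta\in[1/2,1]$, we have $\mu\ge0$ and $2\theta\kappa\in[1/4,1]$.

### 3.1 The equations for the factors

We look for $X=\sqrt M\,ZV$, with $Z\in\mathbb R^{d\times k}$, $V\in\mathbb R^{k\times M}$ and $VV^\top=I$. Let $\Sigma=Z^\top Z$, let $\lambda_t$ be the smallest eigenvalue of $\Sigma_t$, and set
$$w=(Z^+B)^\top,\qquad G=\varepsilon g(t,\sqrt MZV),\qquad\gamma=GV^\top.$$
Notice that $Zw^\top=PB$, and that $|\gamma|\le|G|\le g_\infty$ whenever $\|V\|\le1$. Starting from a factorization of $X_0$, consider
$$\begin{aligned}\mathrm dZ&=AZ\,\mathrm dt+B\,\mathrm dv-\mu Zw^\top w\,\mathrm dt,\\ \mathrm dV&=w^\top(G\,\mathrm dt+\varepsilon\,\mathrm dW)(I-V^\top V)-\kappa w^\top wV\,\mathrm dt,\end{aligned}\tag{8}$$
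where
$$\mathrm dv=\varepsilon\,\mathrm d\beta+(\gamma+2\theta\kappa w)\,\mathrm dt,\qquad\mathrm d\beta=\mathrm dW\,V^\top.$$
The estimates will be expressed through the increasing process
$$J_t=\int_0^t\Big(|w|^2+\frac{|P^\perp B|^2}{M\lambda}+\|A\|+g_\infty^2+\ell^2|Z|^2\Big)\mathrm ds.$$

**Lemma 3.1.** *Let $\theta\in[0,1]$ and $M\ge2k+2$. System (8) has a unique solution on $[0,T]$, with $Z$ of full rank and $VV^\top=I$. The process $\beta$ is a standard Brownian matrix, and $\sqrt MZV$ is the unique rank-$k$ solution of (3). Moreover, $\|J_T\|_3\le CL$.*

*Proof.* The coefficients are locally Lipschitz where $Z$ has full rank, so there is a unique maximal solution.

Put $E=VV^\top-I$. Then $(I-V^\top V)V^\top=-V^\top E$ and $|I-V^\top V|^2=M-k+|E|^2$. Since $\varepsilon^2(M-k)=2\kappa$, the rules (4) give an equation for $E$ whose coefficients are locally Lipschitz and vanish at $E=0$. Hence $E=0$ and $R=V^\top V$. By Lévy's theorem, $\beta$ is Brownian.

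We have $\mathrm dZ\,\mathrm dV=\varepsilon^2BwVR^\perp\mathrm dt=0$. Therefore
$$\mathrm d(ZV)=AZV\,\mathrm dt+\mathcal P_X[B(G\,\mathrm dt+\varepsilon\,\mathrm dW)]+2\theta\kappa P^\perp BwV\,\mathrm dt.\tag{9}$$
This is (3) divided by $\sqrt M$, because $\mathcal P_X[AX]=AX$ and $B^\top(X^+)^\top=\varepsilon wV$. Uniqueness for (3) follows from local Lipschitz continuity on the manifold.

Itô's formula gives
$$\mathrm d|Z|^2=\big(2\langle Z,AZ+B\gamma\rangle+2\kappa|PB|^2+k\varepsilon^2|B|^2\big)\mathrm dt+2\varepsilon\langle Z,B\,\mathrm d\beta\rangle.\tag{10}$$
The Burkholder–Davis–Gundy and Grönwall inequalities then yield $\|\sup_t|Z_t|^2\|_3\le C\mathcal E$.

Next let $\varphi=\log\det\Sigma$. Its first derivative in a direction $\Xi$ is $2\operatorname{Tr}(Z^+\Xi)$, and its second derivative is $2\operatorname{Tr}(\Sigma^{-1}\Xi^\top P^\perp\Xi)-2\operatorname{Tr}((Z^+\Xi)^2)$. Thus
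$$\mathrm d\varphi=\big(2\operatorname{Tr}(PA)+2\langle w,\gamma\rangle+(2\kappa-\varepsilon^2)|w|^2+\varepsilon^2|P^\perp B|^2\operatorname{Tr}\Sigma^{-1}\big)\mathrm dt+\mathrm d\mathfrak m,$$
where $\mathrm d\mathfrak m=2\varepsilon\langle w,\mathrm d\beta\rangle$.

Let $J^0$ be the integral of the first two terms in the definition of $J$. We have $2\kappa-\varepsilon^2\ge1/2$, $2|\langle w,\gamma\rangle|\le|w|^2/4+4g_\infty^2$ and $\langle\mathfrak m\rangle\le J^0$. Consequently,
$$\tfrac18J_t^0\le\varphi_t-\varphi_0+Ck+\zeta,\qquad\zeta=\sup_t\big(-\mathfrak m_t-\tfrac18\langle\mathfrak m\rangle_t\big).$$
The exponential supermartingale inequality gives $\mathbb P(\zeta\ge x)\le e^{-x/4}$. Thus $\varphi$ is almost surely bounded below. As $Z$ is bounded, $\inf_t\lambda_t>0$ and the solution is global. Finally,
$$\varphi_t-\varphi_0\le k\log(\mathcal E/\lambda_0)+k\sup_t|Z_t|^2/\mathcal E,$$
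which gives $\|J_T^0\|_3\le CL$. The remaining part of $J_T$ has $L^3$ norm at most $C$. $\square$

### 3.2 The distance from the optimal subspace

From here until Section 5.2, $\theta\in[1/2,1]$. Let $\Phi(t,s)$ be the propagator of $\dot x=A_tx$, and let $\Pi_T$ attain $\delta_k$. Denote by $\Pi_t$ the orthogonal projector onto $\Phi(t,T)\operatorname{Ran}\Pi_T$. Put
$$S=\sup_{t\le T}|\Pi_t^\perp Z_t|^2.$$

**Lemma 3.2.** *We have*
$$|\Pi_0^\perp X_0^{\rm true}|_M^2+\int_0^T|\Pi^\perp B|^2\mathrm dt\le C\delta_k^2,\qquad\|S\|_3\le CL\delta^2,\tag{11}$$
*and*
$$\int_0^T|P^\perp B|^2\,\mathbf 1_{\{\lambda_t\ge2S\}}\,\mathrm dt\le C\delta^2+4SJ_T.\tag{12}$$

*Proof.* Let $D_t=\Pi_T^\perp\Phi(T,t)$. The identities $D_t=D_t\Pi_t^\perp$ and $\Pi_t^\perp=\Pi_t^\perp\Phi(t,T)D_t$ show that $|D_tx|$ and $|\Pi_t^\perp x|$ agree up to a factor $e^{\mathcal K}$.

Fix a column $x_t$ of $X_t^{\rm true}$ and put $\xi=\Pi_T^\perp x_T$. Let $\mathbb Q$ be the Girsanov measure that removes $g$ from the equation of this column. Its density has second moment at most $e^{g_\infty^2T}$. Under $\mathbb Q$ the vector $\xi$ is Gaussian, so $\mathbb E_{\mathbb Q}|\xi|^4\le3(\mathbb E_{\mathbb Q}|\xi|^2)^2$. The Hölder and Cauchy–Schwarz inequalities give
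$$|D_0x_0|^2+\int_0^T|DB|^2\mathrm dt=\mathbb E_{\mathbb Q}|\xi|^2\le3(\mathbb E_{\mathbb Q}|\xi|)^2\le3e^{g_\infty^2T}\,\mathbb E|\xi|^2.$$
Averaging over the columns proves the first bound in (11).

Since $\dot D=-DA$ and $\mu\ge0$,
$$\mathrm d|DZ|^2\le\big(2|DZ||DB|(g_\infty+|w|)+|DB|^2\big)\mathrm dt+2\varepsilon\langle DZ,DB\,\mathrm d\beta\rangle.$$
Here $|D_0Z_0|\le C\delta$. The drift integrates to at most $C\delta\sqrt{SJ_T}+C\delta^2$, and the martingale has quadratic variation at most $C\delta^2S$. The Burkholder–Davis–Gundy and Young inequalities give $\|S\|_3\le C\delta^2(1+\|J_T\|_3)$, which proves the second bound.

Suppose now that $\lambda_t\ge2S$. Since $P$ and $\Pi$ have the same rank,
$$\|\Pi P^\perp\|^2=\|\Pi^\perp P\|^2=\|\Pi^\perp ZZ^+\|^2\le1/2.$$
Hence
$$|P^\perp B|^2\le2|\Pi^\perp P^\perp B|^2=2|\Pi^\perp B-\Pi^\perp Zw^\top|^2\le4|\Pi^\perp B|^2+4S|w|^2.$$
Integration gives (12). $\square$

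## 4 Escape from a wrong basis

It remains to bound the discarded noise $\int|P^\perp B|^2\mathrm dt$ at the times when $\lambda_t$ is small. At those times the basis may be far from the optimal one.

### 4.1 An escape lemma without hyperbolicity

Let $\mathbb H=\mathbb H_1\oplus\mathbb H_2$ be an orthogonal decomposition of a finite-dimensional Euclidean space, with $n=\dim\mathbb H_1\ge1$. For $x=(y,z)$, consider on an interval $[s,t_1]$ the equation
$$\mathrm dx=\big(\mathsf A_ty+f(t,x)\big)\mathrm dt+M^{-1/2}\mathsf B_t\,\mathrm d\beta+\Gamma(t,x)\,\mathrm dW'.\tag{13}$$
Here $\beta$ and $W'$ are independent Brownian motions, $\mathsf A_t$ acts on $\mathbb H_1$, and the range of $\Gamma$ lies in $\mathbb H_2$. The coefficients, and the functions $\omega$ and $\mathsf C$ below, are deterministic, measurable and bounded. The symbol $\Delta$ denotes the difference of a quantity between two states.

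**Lemma 4.1.** *There is an absolute constant $C_1$ with the following property. Let $M\ge3$ and $C_1n\log M\le\Lambda\le M^{1/3}$. Suppose that, for some $\omega\ge0$ with $\int_s^{t_1}\omega\le1/16$:*

- *(a) $\mathsf A_t$ is symmetric and positive semidefinite, with $\int_s^{t_1}\|\mathsf A\|\le\Lambda$ and $\int_s^{t_1}\operatorname{Tr}\mathsf A\ge\Lambda/8$;*
- *(b) $|\Delta f|\le\omega|\Delta x|$, $\ |\Delta\Gamma|^2\le\omega|\Delta x|^2$ and $\|\Delta\Gamma\|^2\le\omega|\Delta x|^2/M$;*
- *(c) there are linear maps $\mathsf C_t$ on $\mathbb H_1$ with $\int_s^{t_1}\|\mathsf C\|^2\le\Lambda$ and $\|\mathsf A-\mathsf B\mathsf C\|\le\omega$.*

*Then $\mathbb P(|y_{t_1}|\le1)\le1/8$ for every initial point.*

*Proof.* Fix an initial point $x_s$. For $a\in\mathbb H_1\simeq\mathbb R^n$, let $x^a=(y^a,z^a)$ solve (13) from $x_s+a$, with the same noise for all $a$. Divide $[-M^{-2},M^{-2}]^n$ into $\lceil e^{2\Lambda}\rceil^n$ congruent cubes, and let $\mathcal G$ be the set of their centres. Then $|a|\le1/M$ for $a\in\mathcal G$.

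*Step 1: the noise hides the shift $a$.* Let $\tilde x$ solve (13) from $x_s$, with $\beta$ replaced by
$$\tilde\beta=\beta+\sqrt M\int_s^{\cdot}\mathsf C(y^a-\tilde y)\,\mathrm dt.$$
In the equation for $x^a-\tilde x$, the operator $\mathsf A$ is replaced by $\mathsf A-\mathsf B\mathsf C$. By (b), (c) and Grönwall's lemma,
$$\mathbb E|x_t^a-\tilde x_t|^2\le e^{5/16}|a|^2\le2M^{-2}.$$
The law of a Brownian motion with an adapted drift $u$ has relative entropy at most $\frac12\mathbb E\int|u|^2$ with respect to Wiener measure [14, Proposition 1]. For $(\tilde\beta,W')$, this is at most $\Lambda/M$. Moreover, $\tilde x$ is the same functional of $(\tilde\beta,W')$ as $x^0$ is of $(\beta,W')$. The Pinsker and Chebyshev inequalities give
$$\mathbb P(|y^0_{t_1}|\le1)\le\mathbb P(|y_{t_1}^a|\le2)+2M^{-2}+\sqrt{\Lambda/M}.\tag{14}$$

*Step 2: an invariant cone.* For two distinct points of $\mathcal G$, let $q=|\Delta z|^2/|\Delta y|^2$, so that $q_s=0$. The process $\Delta y$ has no martingale part. As long as $q\le1$,
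$$\frac{\mathrm d}{\mathrm dt}|\Delta y|^2\ge-3\omega|\Delta y|^2,\qquad\mathrm d|\Delta z|^2\le5\omega|\Delta y|^2\mathrm dt+2\langle\Delta z,\Delta\Gamma\,\mathrm dW'\rangle.$$
Thus $\Delta y$ does not vanish, and $\mathrm dq\le8\omega\,\mathrm dt+\mathrm d\mathfrak m$ for a martingale with $\mathrm d\langle\mathfrak m\rangle\le8\omega M^{-1}\mathrm dt$.

For $q$ to reach $1$, the martingale must reach $1/2$, which has probability at most $e^{-M/4}$. Hence, outside an event of probability at most $e^{6n\Lambda-M/4}$,
$$|z_t^a-z_t^{a'}|\le|y_t^a-y_t^{a'}|\qquad\text{for all }a,a'\in\mathcal G,\ t\in[s,t_1].\tag{15}$$

*Step 3: expansion of volume.* Fix a realization satisfying (15), and let $f_1,\dots,f_n$ be the $\mathbb H_1$-coordinates of $f$. The functions
$$\bar f_i(t,y)=\min_{a\in\mathcal G}\big\{f_i(t,x_t^a)+2\omega(t)|y-y_t^a|\big\}$$
are $2\omega(t)$-Lipschitz. By (15), they satisfy $\bar f_i(t,y_t^a)=f_i(t,x_t^a)$.

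Let $\Psi$ be the flow from $s$ to $t_1$ of the vector field $\mathsf Ay+\bar f(t,y)$, forced by the $\mathbb H_1$-component of the additive noise in (13). It is a bi-Lipschitz homeomorphism of $\mathbb H_1$, and $\Psi(y_s+a)=y^a_{t_1}$ for $a\in\mathcal G$. Its Lipschitz constant is at most $e^{\Lambda+\sqrt n}$. By Liouville's formula, its Jacobian is at least $e^{\Lambda/8-n}$ almost everywhere.

If $|y^a_{t_1}|\le2$, then $\Psi(y_s+\cdot)$ maps the whole small cube with centre $a$ into $[-3,3]^n$. The fraction $p$ of such centres therefore satisfies
$$p\,(2M^{-2})^n\,e^{\Lambda/8-n}\le6^n.$$
Averaging (14) over $a\in\mathcal G$, we obtain
$$\mathbb P(|y_{t_1}^0|\le1)\le(3eM^2)^ne^{-\Lambda/8}+e^{6n\Lambda-M/4}+2M^{-2}+\sqrt{\Lambda/M}.$$
Since $\Lambda\ge C_1n\log M$ and $M\ge\Lambda^3$, the right-hand side is at most $1/8$ when $C_1$ is large. $\square$

### 4.2 The particle system on one time window

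Set $\Lambda=C_0k^2\log M$, where $C_0$ is a large absolute constant fixed in the next proof. In this subsection, all constants in $O(\cdot)$ are absolute.

**Lemma 4.2.** *Suppose that $M\ge\Lambda^4$. For every stopping time $s\le T$, there is a stopping time $\tau\in[s,T]$ with the following properties.*

1. *We have $\lambda_t\ge\lambda_s/4$ on $[s,\tau]$, and $\int_s^\tau|P^\perp B|^2\mathrm dt=O(\Lambda\lambda_s)$.*
2. *With conditional probability at least $3/4$ given $\mathcal F_s$, either $\tau=T$ or*
$$J_\tau-J_s+\lambda_s^{-1}\int_s^\tau|\Pi^\perp B|^2\mathrm dt\ge c\Lambda^{-3},\tag{16}$$
*where $c>0$ is absolute.*

*Proof.* By the strong Markov property, we may take $s<T$ and $(Z_s,V_s)$ deterministic. Divide $Z$ and $B$ by $\sqrt{\lambda_s}$, and replace $g(t,\cdot)$ by $g(t,\sqrt{\lambda_s}\,\cdot)$. This leaves $V$, $w$ and $J$ unchanged, so we may assume $\lambda_s=1$.

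We shall choose first a small absolute constant $\rho$, and then $C_0$ depending on $\rho$. The constants in $O(\cdot)$ depend on neither. Put $r=\rho/\Lambda$.

*Step 1: coordinates.* Write $\Phi=\Phi(t,s)$ and define
$$F=Z_s^+\Phi^{-1}Z,\qquad N=P_s^\perp\Phi^{-1}Z,\qquad\alpha=Z_s^+\Phi^{-1}B,\qquad b=P_s^\perp\Phi^{-1}B.$$
The coordinate $F$ measures each retained mode relative to its own size. This keeps the large singular values out of the geometric estimates. We have $Z=\Phi(Z_sF+N)$, $F_s=I$, $N_s=0$, and
$$\mathrm dF=\alpha\,\mathrm dv-\mu Fw^\top w\,\mathrm dt,\qquad\mathrm dN=b\,\mathrm dv-\mu Nw^\top w\,\mathrm dt.\tag{17}$$

Define the deterministic function $h\ge0$ by
$$h^2=\frac{|b|^2}{\Lambda}+\frac{|\alpha|^2}{r^2\Lambda}+\frac{\Lambda}{r^2}\big(\|A\|+g_\infty^2+\ell^2|Z_s|^2+|\Pi^\perp B|^2\big).\tag{18}$$
Let $t_1$ be the first time at which $\int_s^th^2=1$, or $T$ if there is no such time. Let $\tau$ be the minimum of $t_1$ and the first time at which $\max(|F-I|,|N|)=r$.

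With $\nu=\rho h/\sqrt\Lambda$, we have on $[s,t_1]$
$$|b|\le\sqrt\Lambda h,\qquad|\alpha|\le\nu,\qquad\max\big(g_\infty,\ell|Z_s|,|\Pi^\perp B|\big)\le\nu/\Lambda,\qquad\|\Phi^{\pm1}-I\|\le2r^2/\Lambda.\tag{19}$$
We use the state $x=(F-I,N,V/\Lambda)$, with $P_sN=0$. Let $\mathcal D$ be the compact convex set of states with $|F-I|\le r$, $|N|\le r$ and $\|V\|\le1$.

*Step 2: expansion of $w$ on $\mathcal D$.* For $H=P_s^\perp H$ with $|H|\le2r$, put
$$\hat Z=\Phi(Z_s+H),\qquad\hat\Sigma=\hat Z^\top\hat Z,\qquad\psi(H)=\hat Z^+\Phi P_s^\perp,$$
and let $P$ be the projector onto $\operatorname{Ran}\hat Z$. Since $Z_s^\top H=0$ and $\Sigma_s\succeq I$,
$$(1-O(r))\Sigma_s\preceq\hat\Sigma\preceq(1+O(r))\Sigma_s.$$
In particular, $\|\hat Z^+\|\le2$ and $\|\hat\Sigma^{-1}-\Sigma_s^{-1}\|=O(r)$. The identity $P_s^\perp\Phi^{-1}P=H\hat Z^+$ gives
$$\|P\Phi P_s^\perp\|+\|\psi(H)\|=O(|H|+r^2/\Lambda).\tag{20}$$
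Differentiating the pseudoinverse, we find
$$\mathrm D\psi(H)[\dot H]=-\psi\dot H\psi+\hat\Sigma^{-1}\dot H^\top\Phi^\top P^\perp\Phi P_s^\perp=\Sigma_s^{-1}\dot H^\top+O(r|\dot H|).$$

Now take $H=NF^{-1}$. Then $Z=\hat ZF$ and $B=\hat Z\alpha+\Phi(b-H\alpha)$. Thus $\lambda\ge1-O(r)$ and $|P^\perp B|=O(\sqrt\Lambda h)$, which proves the first assertion of the lemma. Furthermore,
$$w^\top=F^{-1}\big(\alpha+\psi(H)(b-H\alpha)\big).\tag{21}$$
For two states in $\mathcal D$, we have $\Delta H=\Delta N+O(r|\Delta x|)$. Since $r|b|\le\nu$, relation (21) yields
$$|w|=O(\nu),\qquad\Delta w=b^\top\Delta N\,\Sigma_s^{-1}+O(\nu|\Delta x|).\tag{22}$$
Also $|\Delta V|\le\Lambda|\Delta x|$ and $|\Delta(ZV)|=O(\Lambda|Z_s||\Delta x|)$. By (19),
$$|\Delta G|+|\Delta\gamma|=O(\nu|\Delta x|).\tag{23}$$

*Step 3: reduction to (13).* Let $\Pi'$ be the orthogonal projector onto $P_s^\perp\operatorname{Ran}\Pi_s$. Put $b_1=\Pi'b$ and $b_2=b-b_1$. Since $\Phi^{-1}$ maps $\operatorname{Ran}\Pi_t$ onto $\operatorname{Ran}\Pi_s$, we have $|b_2|\le2|\Pi^\perp B|\le2\nu$.

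Let $y=\Pi'N$, and let $z$ collect the other coordinates of $x$. The dimension of $y$ is $n\le k^2$. Define
$$\mathsf Cy=2\theta\kappa\,b_1^\top y\Sigma_s^{-1},\qquad\mathsf Ay=b_1\mathsf Cy,\qquad\mathsf Bv=(\alpha v,bv,0).$$
The operator $\mathsf A$ is symmetric and positive semidefinite. Since $\|\Sigma_s^{-1}\|=1$,
$$\|\mathsf A\|\le|b|^2,\qquad\|\mathsf C\|^2\le|b|^2,\qquad\operatorname{Tr}\mathsf A=2\theta\kappa|b_1|^2\operatorname{Tr}\Sigma_s^{-1}\ge\tfrac14|b_1|^2.\tag{24}$$

Let $f$ be the drift of $x$ given by (8) and (17), minus $\mathsf Ay$. Insert (22) and (23) into the difference of the drifts at two states. Apart from $\mathsf A\Delta y$, every term is bounded by a factor $O(\nu)$ times a factor $O(\sqrt\Lambda h|\Delta x|)$. Since $\nu\sqrt\Lambda h=\rho h^2$, we get
$$|\Delta f|=O(\rho h^2|\Delta x|).$$
Likewise, $\mathsf B\mathsf Cy-\mathsf Ay=(\alpha\mathsf Cy,b_2\mathsf Cy,0)$ has norm $O(\rho h^2|y|)$.

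The noise coefficient of $V/\Lambda$ is the linear map $\Gamma:\Xi\mapsto\varepsilon\Lambda^{-1}w^\top\Xi(I-V^\top V)$. On $\mathcal D$, we have $\|I-V^\top V\|\le1$ and $|I-V^\top V|\le\sqrt M$. Hence
$$\max\big(|\Delta\Gamma|,\sqrt M\|\Delta\Gamma\|\big)\le\Lambda^{-1}\big(|\Delta w|+2|w||\Delta V|\big)=O(\Lambda^{-1/2}h|\Delta x|).$$
We extend $f$ and $\Gamma$ to all states by composing them with the nearest-point projection onto $\mathcal D$. If $\Lambda\ge1/\rho$, conditions (b) and (c) of Lemma 4.1 hold with $\omega=O(\rho h^2)$. For small $\rho$, we have $\int_s^{t_1}\omega\le1/16$.

The martingales $\int\mathrm dW\,V^\top$ and $\int\mathrm dW\,R^\perp$ have zero covariation. Thus, up to $\tau$, the state $x$ solves the martingale problem of (13) with independent noises. This problem is well posed, because its coefficients are Lipschitz. The two stopped processes therefore have the same law.

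*Step 4: conclusion.* Let $\xi$ be the left-hand side of (16), and take $c=\rho^4$. Let $\mathcal U$ be the event on which
$$\tau<T,\qquad\xi<c\Lambda^{-3}=\frac{\rho^2r^2}{\Lambda},\qquad\sup_{t\le t_1}\Big(\Big|\varepsilon\int_s^t\alpha\,\mathrm d\beta\Big|+\Big|\varepsilon\int_s^tb\,\mathrm d\beta\Big|\Big)\le\rho r.$$
By Doob's inequality and $M\ge\Lambda^4$, the last condition fails with probability
$$O\big(k\Lambda/(M\rho^2r^2)\big)=O\big(k/(\rho^4\Lambda)\big).$$
This is at most $1/8$ for large $C_0$. It therefore suffices to prove $\mathbb P(\mathcal U)\le1/8$.

On $\mathcal U$, equation (17) gives, throughout $[s,\tau]$,
$$|F-I|+|N|=O(\rho r+\sqrt{\Lambda\xi}+\xi)=O(\rho r).$$
For small $\rho$, this forces $\tau=t_1<T$, and hence $\int_s^{t_1}h^2=1$.

By (20), $\|\psi(H)\|=O(\rho r)$ on $\mathcal U$. Relation (21) then gives
$$\int_s^{t_1}|\alpha|^2=O(\xi+\rho^2r^2\Lambda)=O(\rho^2r^2\Lambda).$$
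Since $|Z_s|\le2|Z_t|$, the last term of (18) integrates to $O(\Lambda\xi/r^2)=O(\rho^2)$. It follows that $\int_s^{t_1}|b|^2\ge(1-O(\rho^2))\Lambda$. As $|b_2|\le2\nu$, we conclude that
$$\int_s^{t_1}|b_1|^2\ge\Lambda/2.$$

This inequality is deterministic. If it is false, then $\mathbb P(\mathcal U)=0$. If it is true, then (24) gives condition (a) of Lemma 4.1. Taking $C_0\ge C_1$, we obtain
$$\mathbb P(\mathcal U)\le\mathbb P(\tau=t_1,\ |y_{t_1}|\le1)\le1/8.\qquad\square$$

### 4.3 Summation over the windows

**Lemma 4.3.** *For every deterministic $u>0$, the random variable*
$$\Upsilon_u=\int_0^T|P^\perp B|^2\min(1,u/\lambda_t)\,\mathrm dt$$
*satisfies $\|\Upsilon_u\|_3\le C\Lambda^4(uL+\delta^2)$.*

*Proof.* If $M<\Lambda^4$, the claim follows from $\Upsilon_u\le uMJ_T$ and Lemma 3.1.

Otherwise, start from $\tau_0=0$ and obtain $\tau_{j+1}$ by applying Lemma 4.2 at $\tau_j$. Let $\Omega_j$ be the event in the second assertion of that lemma, and put
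$$a_j=\min(1,\lambda_{\tau_j}/u)\,\mathbf 1_{\{\tau_j<T\}}.$$
By the first assertion, the $j$-th window contributes at most $C\Lambda ua_j$ to $\Upsilon_u$. At most one window with $a_j>0$ ends at $T$. Hence (16) and (11) give
$$\sum_ja_j\mathbf 1_{\Omega_j}\le1+C\Lambda^3(J_T+\delta^2/u).$$

For $a\in[0,1]$, convexity shows that $\frac14e^a+\frac34e^{-a}\le1$. Therefore $\exp\big(\sum_{i<j}a_i(1-2\mathbf 1_{\Omega_i})\big)$ is a supermartingale with respect to $(\mathcal F_{\tau_j})_j$. It follows that
$$\sum_ja_j\le2\sum_ja_j\mathbf 1_{\Omega_j}+\zeta',$$
where $\zeta'\ge0$ and $\mathbb P(\zeta'\ge x)\le e^{-x}$.

In particular, $\sum_ja_j$ is finite. Since $\inf_t\lambda_t>0$, finitely many windows cover $[0,T]$. Thus $\Upsilon_u\le C\Lambda u\sum_ja_j$, and Lemma 3.1 completes the proof. $\square$

## 5 Proofs of the main results

### 5.1 Proof of Theorem 2.1

Existence and uniqueness were proved in Lemma 3.1. By (9), the normalized error $e=\varepsilon(X^{\rm true}-X)$ satisfies
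$$\mathrm de=\big(Ae+\varepsilon B(g(t,X^{\rm true})-g(t,X))\big)\mathrm dt+P^\perp B\big(GR^\perp-2\theta\kappa wV\big)\mathrm dt+\varepsilon P^\perp B\,\mathrm dW R^\perp.$$
Put $\Upsilon=\int_0^T|P^\perp B|^2\mathrm dt$. The first drift is bounded by $(\|A\|+\ell|B|)|e|$, and this coefficient has integral at most $\mathcal K+\sqrt{\mathcal K}$. The norm of the second drift integrates to at most $\sqrt{2\Upsilon J_T}$. The martingale has quadratic variation at most $\Upsilon$. Grönwall's lemma and Doob's inequality give
$$\mathbb E\sup_{t\le T}|e_t|^2\le C\delta^2+C\,\mathbb E[\Upsilon(1+J_T)].\tag{25}$$

If $\delta=0$, Lemma 3.2 gives $S=\Upsilon=0$, and we are done. Otherwise, take $u=L\delta^2$. When $\lambda_t<2S$, we have $(1+2S/u)\min(1,u/\lambda_t)\ge1$. Together with (12), this gives
$$\Upsilon\le C\delta^2+4SJ_T+(1+2S/u)\Upsilon_u.$$
By Lemmas 3.1, 3.2 and 4.3,
$$\|1+J_T\|_3\le CL,\qquad\|1+2S/u\|_3\le C,\qquad\|\Upsilon_u\|_3\le C\Lambda^4L^2\delta^2.$$
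Hölder's inequality bounds the right-hand side of (25) by $C\Lambda^4L^3\delta^2$, which is (6).

Finally, if $X_0$ is a truncated singular value decomposition, then (11) gives
$$|X_0^{\rm true}-X_0|_M\le|\Pi_0^\perp X_0^{\rm true}|_M\le C\delta_k.\qquad\square$$

### 5.2 Proof of Proposition 2.4

For the first assertion, take $U=e_1^\top$ and $Y=\sigma\eta$. Then $UB=0$ and $\mathbb E[Y]=0$, so all the right-hand sides of the mean-field systems vanish. Their solution is constant, and the error is $e_2W_1$.

For the particle systems, write $Z=(z_1,z_2)^\top$, so that $\lambda=|Z|^2$. Equations (8) and (10) give
$$\mathrm dz_2=\Big(\frac{2\theta\kappa z_2}{\lambda}-\frac{\mu z_2^3}{\lambda^2}\Big)\mathrm dt+\varepsilon\,\mathrm d\beta,\qquad\mathrm d\lambda\ge2\varepsilon z_2\,\mathrm d\beta.$$
Let $\tau$ be the first time at which $\lambda\le\sigma^2/2$ or $z_2^2\ge\sigma^4$. Before $\tau$, the drift of $z_2^2$ is at most $4z_2^2+M^{-1}$ in case 2. In case 3, it is at most $\frac12(\log M)z_2^2+M^{-1}$.

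By Grönwall's lemma, $\sup_{t\le1}\mathbb E[z_2(t\wedge\tau)^2]$ is at most $e^4/M$ in case 2 and at most $M^{-1/2}$ in case 3. In both cases it is $o(\sigma^4)$. Chebyshev's inequality, applied to $z_2$ and to the martingale part of $\lambda$, now shows that $\mathbb P(\tau\le1)\to0$.

Thus, with probability tending to one, the second row of $X_1$ has $|\cdot|_M$-norm at most $\sigma^2$, which tends to zero. The corresponding norm for $X_1^{\rm true}$ tends to $1$ in probability. The mean-square error is therefore at least $1/2$ for large $M$, which proves assertions 2 and 3. $\square$

## Conclusion

For the additive-noise class (1), comparison with the best approximation gives an answer to the question raised in [8]. The Stratonovich and Gramian particle systems are quasi-optimal up to the factors in (6), while the Itô particle system and the mean-field formulations are not. The guarantee rests on two ingredients together: the diffusion-dependent drift of the basis, and the sampling noise that disappears in the mean-field limit.

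The theorem does not separate $\theta=1/2$ from $\theta=1$. The exponents in (6) have not been optimized, and the optimal power of $\log M$ lies between one and four. Multiplicative noise, estimates uniform in the stiffness of $A$, and time-discrete schemes are not covered.
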